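\documentclass[11pt]{article}

\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\one}{\mathbf{1}}

\title{Pivotal Players by Double Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A player is $(p,\alpha)$-pivotal if, with probability more than $p$, his signal
moves the expected outcome by more than $\alpha$. Gradwohl, Reingold, Yadin and
Yehudayoff proved that if the outcome lies in $[-1,1]$ and the signals are
pairwise independent, then fewer than $8/(p\alpha^2)$ players are
$(p,\alpha)$-pivotal. Becker later derived a bound of this kind from an
orthogonal decomposition of the variance of the outcome. We give a one-paragraph
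proof, with $2$ in place of $8$, that needs no such decomposition. It counts the
players who receive good news, and it uses independence only to bound the
variance of this count by its mean. Subtracting the number of players who receive
bad news gives the best possible constant, which is $1$.
\end{abstract}

\section{Introduction}

Many arguments about large games rest on the principle that few players can
matter to a collective outcome. A player who barely changes the chance that a
public good is provided, for example, has little reason to pay for it. To use the
principle one needs a bound on the number of players who do matter, preferably
under weak assumptions on how their information is related.

Suppose that each of $n$ players holds a random signal, and that the signals
determine an outcome $f\in[-1,1]$. Call a signal \emph{good news} if learning it
raises the expectation of $f$ by more than $\alpha$, and \emph{bad news} if
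learning it lowers the expectation by more than $\alpha$. A player is
$(p,\alpha)$-pivotal if he receives news of either kind with probability more
than $p$. The question is how many such players there can be.

\paragraph{Previous Work}
Early results on the negligibility of individual players are due to Mailath and
Postlewaite \cite{MP90} and to Fudenberg, Levine and Pesendorfer \cite{FLP98}.
Al-Najjar and Smorodinsky \cite{AS00} obtained tight bounds on the number of
pivotal players when the signals are independent. The main theorem of Gradwohl,
Reingold, Yadin and Yehudayoff \cite[Theorem~2.6]{GRYY08} is that pairwise
independence suffices for the bound $8/(p\alpha^2)$. They prove it for
identically distributed bits, and then reduce the general case to that one by a
randomized construction.

The simplest earlier proof we know of is the one by decomposition of variance,
due to Becker \cite{B12}, who credits the orthogonality argument to
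\cite[Appendix~1]{MP90}. It combines Bessel's inequality for the conditional
expectations of $f$ with Chebyshev's inequality for each player. We write this
argument out in Section~\ref{sec:comparison}, as the standard for comparison.

\paragraph{Our Results}
We prove the theorem of \cite{GRYY08}, under the same hypotheses and with the
constant $2$, by a direct count. Let $N$ be the number of players who receive
good news, and let $m$ be its mean. Weighting each profile of signals by $N$
raises the average of $f$ by at least $\alpha$, since this is what each piece of
good news does. But the weight $N$ differs from the constant $m$ by at most
$\sqrt m$ on average, so it can raise the average of $f$ by at most $1/\sqrt m$.
Hence $m\le 1/\alpha^2$. The same holds for bad news, and the theorem follows.

A signed form of the count gives the optimal constant $1$, which the
decomposition of variance also gives. For fully independent signals, the signed
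count and a central limit theorem give $2/\pi+4\alpha$, where $2/\pi$ is optimal.
The contribution here is the proof, and we claim no novelty for these constants.

Two ingredients are borrowed. The good-news events appear in
\cite[Lemma~3.4]{GRYY08}. Correlating $f$ with a sum of one-player variables is
the classical way to bound the total influence of a monotone function (see
\cite[Theorem~2.33]{O14} and \cite{C24}), and it is applied to bits in
\cite[Sections~3.1 and~3.2]{GRYY08}. Our observation is that the events can be
summed as they are, however unequal their probabilities. The mean $m$ then
appears on both sides of a single inequality and bounds itself.

\paragraph{Organization}
Section~\ref{sec:def} gives the definitions, the statements and an example.
Section~\ref{sec:proof} contains the whole proof of the main theorem and can be
read on its own. Section~\ref{sec:comparison} compares it with the earlier
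proofs, and Section~\ref{sec:constants} derives the best constants.

\section{Definitions and Main Results}
\label{sec:def}

\subsection{Definitions}

Throughout, $S$ is a finite set, $X=(X_1,\ldots,X_n)$ is a random element of
$S^n$, and $f:S^n\to[-1,1]$. We also write $f$ for the random variable $f(X)$,
and we put $\mu=\E[f]$. The indicator of an event $A$ is $\one_A$. The signals
are \emph{pairwise independent} if $X_i$ and $X_j$ are independent whenever
$i\ne j$.

\begin{definition}[Pivotal player]
Player $i$ is \emph{$(p,\alpha)$-pivotal} if
\[
\Pr\Big[\,\big|\E[f\mid X_i]-\mu\big|>\alpha\,\Big]>p .
\]
The number of such players is denoted by $K(f,X,p,\alpha)$.
\end{definition}

\subsection{Main Results}

The first statement is Theorem~2.6 of \cite{GRYY08}, with $2$ in place of $8$.

\begin{theorem}
\label{thm:main}
If $f:S^n\to[-1,1]$ and $X_1,\ldots,X_n$ are pairwise independent, then for all
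$p,\alpha>0$,
\[
K(f,X,p,\alpha)<\frac{2}{p\alpha^2}.
\]
\end{theorem}

The second statement is a supplement, and is not used in proving the first.

\begin{theorem}
\label{thm:constants}
Let $f:S^n\to[-1,1]$ and $p,\alpha>0$.
\begin{enumerate}
\item[(i)] If the signals are pairwise independent, then
$K(f,X,p,\alpha)<1/(p\alpha^2)$.
\item[(ii)] If the signals are fully independent, then
$K(f,X,p,\alpha)<(2/\pi+4\alpha)/(p\alpha^2)$.
\end{enumerate}
\end{theorem}

\subsection{Example}
\label{sec:example}

As in \cite{AS00,GRYY08}, the extreme cases come from majority voting. Let
$X_1,\ldots,X_n$ be bits whose joint law is invariant under permutations, with
$\Pr[X_i=1]=q\in(0,1)$. Put $N=\sum_i X_i$ and $f=\sgn(N-nq)$. By symmetry,
$\beta=\E[f\mid X_i=1]-\mu$ does not depend on $i$, and
\begin{equation}
\label{eq:example}
\E|N-nq|=\sum_i\E\big[f\cdot(X_i-q)\big]=nq\beta .
\end{equation}
All $n$ players are $(p,\alpha)$-pivotal when $p<q$ and $\alpha<\beta$. If
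$q=1/2$, then also $\E[f\mid X_i=0]-\mu=-\beta$, so every $p<1$ is allowed. In
that case $p\alpha^2K(f,X,p,\alpha)$ comes arbitrarily close to $n\beta^2$.

Take $n=r^2$ for an integer $r\ge2$, and let $X$ be uniform on the strings with
$N=(n\pm r)/2$. Then $q=1/2$ and $\Var[N]=n/4=\sum_i\Var[X_i]$. The common
covariance of two distinct bits is therefore $0$, so the bits are pairwise
independent. By (\ref{eq:example}), $n\beta^2=1$. For independent fair bits,
(\ref{eq:example}) and the central limit theorem give $n\beta^2\to2/\pi$ as
$n\to\infty$, and in particular $\beta\to0$. Thus neither $1$ nor $2/\pi$ can be
replaced by a smaller constant in Theorem~\ref{thm:constants}.

\section{The Number of Pivotal Players}

\subsection{Proof of Main Result}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A_i$ be the event that $\E[f\mid X_i]>\mu+\alpha$, let
$N=\sum_i\one_{A_i}$, and let $m=\E[N]$. Since $A_i$ is determined by $X_i$, we
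have $\E[f\one_{A_i}]\ge(\mu+\alpha)\Pr[A_i]$. For the same reason the $A_i$ are
pairwise independent, so
$(\E|N-m|)^2\le\Var[N]=\sum_i\Var[\one_{A_i}]\le m$. As $|f|\le1$, we have
$fN\le fm+|N-m|$ pointwise. Therefore
\begin{equation}
\label{eq:main}
(\mu+\alpha)\,m\;\le\;\E[fN]\;\le\;\mu m+\E|N-m|\;\le\;\mu m+\sqrt m ,
\end{equation}
so $m\le1/\alpha^2$. Adding the same bound for $-f$ gives
$\sum_i\Pr\big[\,|\E[f\mid X_i]-\mu|>\alpha\,\big]\le2/\alpha^2$, and every
$(p,\alpha)$-pivotal player contributes more than $p$ to this sum.
\end{proof}

\subsection{Comparison with Earlier Proofs}
\label{sec:comparison}

The proof in \cite{GRYY08} selects the players who are pivotal in a common
direction, thins their good-news events at random to make them equally likely,
builds a new function of the resulting bits, and tests it against biased
characters. None of these constructions is needed above.

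The closer comparison is with the decomposition of variance. Our account of
\cite{B12} rests on its abstract, so the following is our own rendering of that
method, and its normalization may differ from Becker's. Put
$g_i=\E[f\mid X_i]-\mu$.
\begin{enumerate}
\item Pairwise independence gives $\E[g_ig_j]=0$ for $i\ne j$.
\item Conditional expectation is an orthogonal projection, so
$\E[(f-\mu)g_i]=\E[g_i^2]$.
\item Hence $f-\mu-\sum_i g_i$ is orthogonal to every $g_i$, and Pythagoras'
theorem gives Bessel's inequality $\sum_i\E[g_i^2]\le\Var[f]\le1$.
\item Chebyshev's inequality gives $\Pr[|g_i|>\alpha]\le\E[g_i^2]/\alpha^2$ for
each $i$, and one sums over $i$.
\end{enumerate}
This argument first proves a stronger theorem, about the variances of the $g_i$,
and then converts variances into probabilities. The proof in
Section~\ref{sec:proof} bounds the probabilities directly, and so omits that
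intermediate theorem. In place of the projection identity, the decomposition and
the $n$ tail bounds, it has the double count of $\E[fN]$ and the inequality
$(\E|Z|)^2\le\E[Z^2]$. It never takes a second moment of $f$ or of any $g_i$.
All that it keeps of step~1 is $\Var[N]\le\E[N]$, for which the inequalities
$\Pr[A_i\cap A_j]\le\Pr[A_i]\Pr[A_j]$ already suffice.

Both arguments are short, and both use a second moment. The simplification is
that the only second moment left is that of a count of events, and it enters only
through the estimate $\E|N-m|\le\sqrt m$.

Some estimate of this form is unavoidable, because the theorem implies one. Let
$N$ count $n$ pairwise independent events of a common probability $q\in(0,1)$,
and let $m=nq$. Permuting their indicators uniformly at random preserves $N$ and
pairwise independence, and puts us in the setting of Section~\ref{sec:example}.
If $\beta>0$, the bound of \cite{GRYY08} with $p\uparrow q$ and
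$\alpha\uparrow\beta$ gives $m\beta^2\le8$. By (\ref{eq:example}), this says that
$\E|N-m|\le\sqrt{8m}$. So for equally likely events, and up to the constant, the
one estimate that we use is a special case of the statement being proved.

\subsection{The Best Constants}
\label{sec:constants}

The factor $2$ in Theorem~\ref{thm:main} comes from treating good and bad news
separately. It disappears if we subtract one count from the other before taking
absolute values.

\begin{proof}[Proof of Theorem~\ref{thm:constants}(i)]
Let $V_i$ be $1$ if $\E[f\mid X_i]>\mu+\alpha$, $-1$ if
$\E[f\mid X_i]<\mu-\alpha$, and $0$ otherwise. Put $V=\sum_iV_i$ and
$M=\sum_i\Pr[V_i\ne0]$. Since $V_i$ is determined by $X_i$, we have
$\E[(f-\mu)V_i]\ge\alpha\Pr[V_i\ne0]$ and
$\Var[V]=\sum_i\Var[V_i]\le M$. Therefore
\begin{equation}
\label{eq:signed}
\alpha M\;\le\;\E[(f-\mu)V]\;=\;\E\big[f\cdot(V-\E[V])\big]
\;\le\;\E\big|V-\E[V]\big|\;\le\;\sqrt M .
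\end{equation}
Thus $M\le1/\alpha^2$, and every $(p,\alpha)$-pivotal player contributes more
than $p$ to $M$.
\end{proof}

Full independence does not improve the constant in step~3 of
Section~\ref{sec:comparison}, since equality holds there when $f=X_1$ is a fair
sign. It does improve the last step of (\ref{eq:signed}). We use the following
mean central limit theorem of Goldstein \cite{G10}. If $Y_1,\ldots,Y_n$ are
independent, with mean $0$, finite third absolute moments and
$\sigma^2=\sum_i\E[Y_i^2]>0$, then
\[
\int_{-\infty}^{\infty}|F(t)-\Phi(t)|\,dt\;\le\;\sigma^{-3}\sum_i\E|Y_i|^3 ,
\]
where $F$ is the distribution function of $\sigma^{-1}\sum_iY_i$ and $\Phi$ is
the standard normal distribution function.

\begin{proof}[Proof of Theorem~\ref{thm:constants}(ii)]
Keep the notation of part (i), and put $Y_i=V_i-\E[V_i]$, so that
$\sigma^2=\Var[V]\le M$. If $\sigma=0$, then $M=0$ by (\ref{eq:signed}) and no
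player is pivotal, so assume that $\sigma>0$. Since $|Y_i|\le2$, we have
$\sum_i\E|Y_i|^3\le2\sigma^2$, and the integral above is at most $2/\sigma$. The
first absolute moment of $F$ is $\int_0^\infty(1-F(t)+F(-t))\,dt$. It therefore
exceeds that of $\Phi$, which is $\sqrt{2/\pi}$, by at most $2/\sigma$.
Multiplying by $\sigma$, and using (\ref{eq:signed}) and the inequality of
arithmetic and geometric means, we get
\[
\alpha M\;\le\;\E\big|V-\E[V]\big|\;\le\;\sqrt{\frac{2M}{\pi}}+2
\;\le\;\frac{\alpha M}{2}+\frac{1}{\pi\alpha}+2 .
\]
Hence $M\le(2/\pi+4\alpha)/\alpha^2$, and we conclude as in part (i).
\end{proof}

\end{document}
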